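# A Short Proof of the 1.0957-Approximation for Random MAX-3SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Fernandez de la Vega and Karpinski that MAX-3SAT on uniformly random formulas can be approximated in polynomial time within a factor 1.0957, with high probability at every clause density. The only probabilistic tools are the inequalities of Markov and Chebyshev, and all constants can be checked by hand.

## 1 Introduction

Håstad [H01] showed that approximating MAX-3SAT within any factor below 8/7 is NP-hard. Fernandez de la Vega and Karpinski [FK07] proved that random formulas admit the better factor 1.0957. They use a random assignment at high densities and a majority vote at low densities. Their analysis of the vote needs a Poisson limit, estimates of the dependence between literals and between clauses, a monotonicity argument in the density, and a computer evaluation. Interian [I05] obtained the stronger factor 10/9.5 by analyzing a sequential majority rule with differential equations and comparing it with a density-dependent bound on the optimum.

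This paper reproves the theorem of [FK07] without any of these estimates or differential equations. It does not reach Interian's factor. For $m$ clauses on $n$ variables, a first moment bound shows that the optimum is typically at most $23m/24+n/4$. Because of this, an algorithm only has to satisfy about $0.913m$ clauses or about $7m/8+0.23n$ clauses, whichever is smaller. That is within reach of the plainest rule: read the clauses in order and satisfy each one if it is still possible. Each clause is independent of all earlier decisions, so the analysis reduces to one identity.

The rule is not new. It is the algorithm Online-Lazy of Coppersmith, Gamarnik, Hajiaghayi and Sorkin [CGHS04], who analyzed it for 2-SAT by summing the expected gain per assigned variable. Our weight $w$ in Section 4.2 is that gain for 3-SAT. Kravitz [K08] studied the rule for $k$-SAT, where it gains a constant times $n$ over a random assignment at high density. Umar et al. [UBJS26] analyze a version with random clause order. First moment bounds on the optimum are standard and appear in both [FK07] and [CGHS04]. Our contribution is to show that this weak rule already gives 1.0957 at all densities, by a short charging argument. No result of these papers is used in the proof.

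## 2 Random Instances and Approximation Ratios

We use the model of [FK07]. An R3SAT-formula $F$ consists of clauses $C_1,\dots,C_m$ on $n$ variables. Each clause has three literals, and all $3m$ literals are drawn independently and uniformly from the $2n$ possible ones. The density is $\rho=m/n$. We write $m_X(F)$ for the number of clauses satisfied by an assignment $X$, and $m(F)=\max_X m_X(F)$.

A polynomial time algorithm with output $X$ *approximates MAX-R3SAT within ratio $\alpha$* if

$$\Pr\big(m(F)\le \alpha\, m_X(F)\big)\ge 3/4 \tag{1}$$

for all $n,m\ge1$, and

$$\lim_{n\to\infty}\Pr\big(m(F)\le \alpha\, m_X(F)\big)=1 \tag{2}$$

for every fixed $\rho>0$.

## 3 Main Result

**Theorem.** *There is a deterministic polynomial time algorithm that approximates MAX-R3SAT within ratio 1.0957. More precisely, for all $n,m\ge 1$ its output $X$ on an R3SAT-formula $F$ satisfies*

$$\Pr\big(m(F)>1.0957\,m_X(F)\big)\le\min\{1/4,\ 3\cdot10^7/m\}.$$

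Section 4 contains the algorithm and the proof, except for one application of Chebyshev's inequality, which is given in Section 5.

## 4 The Algorithm and Its Analysis

**Algorithm LAZY.** Initially all variables are *free*. For $j=1,\dots,m$, treat $C_j$ as follows.

1. If $C_j$ has a true literal, do nothing.
2. If all three literals of $C_j$ are false, call $C_j$ *lost*.
3. Otherwise call $C_j$ *active*, and assign the variable of its first free literal so that this literal is true.

At the end, set the remaining free variables to true.

Values are never changed. So if $U$ clauses are lost, the output satisfies exactly $m-U$ clauses.

### 4.1 A Bound on the Optimum

**Lemma 1.** *With probability at least $1-(1017/1024)^m$,*

$$m(F)\le \min\Big\{m,\ \frac{23}{24}m+\frac n4\Big\}. \tag{3}$$

*Proof.* Only the second bound needs proof. Let $u(X)=m-m_X(F)$ and $Z=\sum_X16^{-u(X)}$. A fixed assignment falsifies the clauses independently, each with probability $1/8$. Hence

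$$E(Z)=2^n\Big(\frac78+\frac18\cdot\frac1{16}\Big)^m=2^n\Big(\frac{113}{128}\Big)^m.$$

If (3) fails, some $X$ has $u(X)<m/24-n/4$, and then $Z>2^{\,n-m/6}$. By Markov's inequality this has probability at most $(2^{1/6}\cdot113/128)^m$. Finally, $2^{1/6}<9/8$. $\square$

### 4.2 The Cost of a Clause

Let $y_j$ be the fraction of variables that are free just before $C_j$ is read. It depends only on $C_1,\dots,C_{j-1}$. Let $\eta$ be the fraction still free just after $C_m$ is treated, so that $y_j\ge\eta$ for all $j$.

When a fraction $y$ of the variables is free, a fraction $(1-y)/2$ of the literals is false, and a fraction $(1+y)/2$ is false or free. Given the earlier clauses, $C_j$ is therefore lost with probability $p(y_j)$ and active with probability $a(y_j)$, where

$$p(y)=\frac{(1-y)^3}8,\qquad a(y)=\frac{(1+y)^3-(1-y)^3}8=\frac{y(3+y^2)}4 .$$

Define

$$w(y)=\frac12-\frac{3y}{2(3+y^2)} .$$

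This function decreases on $[0,1]$ from $1/2$ to $1/8$. It is chosen so that

$$p(y)+w(y)\,a(y)=\frac{(1-y)^3+3y-3y^2+y^3}{8}=\frac18 . \tag{4}$$

Let the *cost* of $C_j$ be $1$ if it is lost, $w(y_j)$ if it is active, and $0$ otherwise. By (4), **every clause has expected cost exactly $1/8$, whatever the earlier clauses are.** Each active clause assigns exactly one variable, so the total cost is $U+W$, where

$$W=\sum_{k=\eta n+1}^{n}w(k/n).$$

Put $\varepsilon=10^{-4}$. The next lemma, proved in Section 5, says that neither $U$ nor the total cost is likely to be much larger than the sum of its conditional means.

**Lemma 2.** *With probability at least $1-1/(4\varepsilon^2m)$, both*

$$U\le\sum_{j=1}^m p(y_j)+\varepsilon m \tag{5}$$

*and*

$$U+W\le \frac m8+\varepsilon m. \tag{6}$$

Assume now that (5) and (6) hold and that $m\ge5000$, so that $\varepsilon m\ge1/2$. We show that the output $X$ of LAZY satisfies

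$$m_X(F)\ge\min\{0.9128\,m,\ \ 0.8748\,m+0.23\,n\}. \tag{7}$$

### 4.3 The Case of "Many" Free Variables

Suppose $\eta\ge0.114$. Then $p(y_j)\le0.443^3<0.087$ for every $j$. By (5), $U\le0.0871\,m$, and (7) follows.

### 4.4 The Case of "Few" Free Variables

Suppose $\eta<0.114$. Since $w$ is decreasing with values in $[0,1/2]$,

$$W+\frac12\ \ge\ \sum_{k=\eta n}^{n-1}w(k/n)\ \ge\ n\int_{0.114}^1w(y)\,dy\ =\ n\Big(0.443-\frac34\ln\frac4{3+0.114^2}\Big).$$

The logarithm is less than $0.284$, because $4/(3+0.114^2)<1.328$, while the first four terms of the exponential series give $e^{0.284}>1.328$. Hence $W\ge0.23\,n-\varepsilon m$. By (6),

$$U\le \frac m8+2\varepsilon m-0.23\,n=0.1252\,m-0.23\,n,$$

and (7) follows again.

### 4.5 Proof of the Theorem

Compare (3) and (7) term by term. We have

$$1.0957\cdot0.9128>1,\qquad 1.0957\cdot0.8748>\frac{23}{24},\qquad 1.0957\cdot0.23>\frac14 .$$

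So (3) and (7) together imply $m(F)\le1.0957\,m_X(F)$. By Lemmas 1 and 2, for every $n$ and every $m\ge5000$, LAZY misses this ratio with probability at most

$$\Big(\frac{1017}{1024}\Big)^m+\frac{2.5\cdot10^7}m\ \le\ \frac{3\cdot10^7}m .$$

Thus LAZY alone satisfies (2).

To obtain (1) at every size, run LAZY when $m\ge m_0=1.2\cdot10^8$, where the last bound is at most $1/4$. When $m<m_0$, at most $3m_0$ variables occur in $F$, and we find an optimum by trying a bounded number of assignments. $\square$

## 5 Concentration

*Proof of Lemma 2.* Let $\xi_j\in[0,1]$ be determined by $C_1,\dots,C_j$, and suppose that $\mu_j=E(\xi_j\mid C_1,\dots,C_{j-1})\le1/8$. The difference $\xi_j-\mu_j$ has mean zero given the earlier clauses, so these differences are uncorrelated. Moreover,

$$E\big((\xi_j-\mu_j)^2\big)\le E(\xi_j^2)\le E(\xi_j)\le1/8 .$$

Chebyshev's inequality gives

$$\Pr\Big(\sum_{j=1}^m(\xi_j-\mu_j)>\varepsilon m\Big)\le\frac{1}{8\varepsilon^2m}.$$

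For (5), take $\xi_j$ to be the indicator that $C_j$ is lost, so that $\mu_j=p(y_j)$. For (6), take $\xi_j$ to be the cost of $C_j$, so that $\mu_j=1/8$. Adding the two failure probabilities proves the lemma. $\square$

## 6 Approximating the Value

The problem of estimating $m(F)$ without producing an assignment is also considered in [FK07]. Let $m^*$ be the right side of (7), which depends only on $n$ and $m$. For $m\ge5000$, the proof above gives

$$m^*\le m(F)\le1.0957\,m^*$$

with probability at least $1-3\cdot10^7/m$.

## 7 Further Research

The total weight $W$ is at most $n/2$ at every density, whereas majority rules gain an amount of order $\sqrt\rho\,n$ over $7m/8$ when $\rho$ is large. It would be interesting to find an equally short analysis of such a rule that reaches the factor of [I05].

## References

[CGHS04] D. Coppersmith, D. Gamarnik, M. Hajiaghayi and G. B. Sorkin, *Random MAX SAT, random MAX CUT, and their phase transitions*, Random Structures & Algorithms 24 (2004), 502–545; arXiv:math/0306047.

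[FK07] W. Fernandez de la Vega and M. Karpinski, *1.0957-Approximation algorithm for random MAX-3SAT*, RAIRO Operations Research 41 (2007), 95–103.

[H01] J. Håstad, *Some optimal inapproximability results*, Journal of the ACM 48 (2001), 798–859.

[I05] Y. Interian, *Approximation algorithm for random MAX-kSAT*, Proc. SAT 2004, LNCS 3542, Springer, 2005.

[K08] D. Kravitz, *On an online random k-SAT model*, Random Structures & Algorithms 32 (2008).

[UBJS26] A. H. Umar, J. Barbier, M. Jonckheere and M. Sáenz, *On the slow convergence to trivial solutions of algorithms for hard optimization problems*, arXiv:2608.18910 (2026).

The accounts of [I05] and [K08] are given from memory and were not checked against the originals.
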